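# The Price of Agency Transfer: Worst-Case Goal-Reaching Time of a Standalone Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agency transfer trains a policy under arbitration with a goal-reaching baseline and then removes the baseline. This paper asks how much slower the best standalone (stationary) policy must be if it is to keep the discounted return of the assisted policy. Rewards are bounded, the goal is absorbing, and the baseline and assisted policies both reach it on a time scale $T$. For a discount factor $\gamma\in[1/2,1)$ and a fixed small normalized loss of return, the worst-case expected reaching time is

$$\exp\Theta\big(\log T+\min\{T,(1-\gamma)T^2\}\big).$$

The lower bound holds against every stationary policy. It is attained by the arbitration rule of Bolychev et al. with an optimal learning policy and an exact critic. The upper bound holds on standard Borel state spaces. For deterministic dynamics with a fixed initial state and no loss of return, the worst-case time is $\gamma^{-T^2/4+O(T)}$ up to polynomial factors.

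**Keywords:** Reinforcement learning · Policy arbitration · Stationary policies · Lower bounds

## 1. Introduction

A working controller is a useful starting point for reinforcement learning (RL), because it can finish episodes that an untrained policy would lose. Bolychev, Malaniya, Ibrahim, and Osinenko [1] exploit this by arbitrating between a baseline and a learning policy, and by gradually withdrawing the baseline. The intended product is a standalone policy with both an improved return and the goal-reaching behavior observed during training.

Their transfer theorem [1, Theorem 3] bounds the loss of goal-reaching probability by a distance between standalone and assisted trajectories. It does not say whether a suitable standalone policy exists. The present paper settles this question in the worst case.

The obstacle comes from the arbitration rule. The rule stores the best critic value of the episode, so it can act differently on the way out and on the way back. Removing the baseline also removes this memory.

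### 1.1 High-level overview of the results

A memoryless policy that travels out and back along a corridor must randomize. Discounting rewards a fast outward journey and thus forces an outward drift, which then obstructs the return. A drift of order $(1-\gamma)T$ over a distance of order $T$ gives a return time exponential in $(1-\gamma)T^2$.

Theorems 2 and 3 prove lower bounds of this kind against all stationary policies. Theorem 4 shows that no environment of the class considered is worse, up to a constant in the exponent. Together they give Theorem 1: at a fixed small loss of return, transfer with polynomial slowdown is always possible exactly when

$$1-\gamma=O(T^{-2}\log T).$$

An effective horizon longer than the episode is therefore insufficient. For example, if $\gamma=1-T^{-3/2}$, then $\gamma^T\to1$, yet the worst-case reaching time is $\exp\Theta(\sqrt T)$.

### 1.2 Related work

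#### 1.2.1 Comparison to Occupancy Matching

The closest earlier result is the classical fact that a stationary policy can reproduce the discounted occupancy measure of any policy. Laroche, Tachet des Combes, and Buckman [3] prove a general version. They observe that trajectory lengths are not preserved, using an example in which a fixed length becomes geometric. Here only one return has to be kept, and only approximately. The lower bounds must therefore cover all stationary policies, including those with very different occupancies.

#### 1.2.2 Discounting and Goal-Reaching Constraints

A discounted-optimal policy is known to miss the goal in some problems; see [4]. Savas et al. [5] construct near-optimal policies under a constraint on eventual arrival, without a deadline. Feinberg and Shwartz [6] treat constraints with several discount factors through policies that become stationary after finitely many steps. The comparisons of stationary and non-stationary policies in [7, 8] involve factors that depend on the number of states. CALF-Wrapper [2] obtains settling-time bounds by keeping the arbitration at deployment. None of these results determines the trade-off studied here.

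## 2. Problem Statement and Notation

### 2.1 Markov Decision Process

The state and action spaces are standard Borel, and an initial distribution is given. The measurable goal set $\mathbb G$ is absorbing, and $\tau$ denotes its hitting time. Rewards satisfy $|r|\le1$ and vanish on $\mathbb G$. For $\gamma\in(0,1)$, the return is

$$J(\pi)=\mathbb E^\pi\sum_{t<\tau}\gamma^t r(S_t,A_t).$$

A subscript $s$ on $\mathbb E$ or $\mathbb P$ fixes the initial state.

### 2.2 Policy Definitions

A general policy may use the history. A *stationary*, or *standalone*, policy samples its action from a distribution determined by the current state.

**Definition 1.** An *instance of size $T$*, for an integer $T\ge2$, is such a process together with:

- **(A1)** a stationary baseline $\pi^{\rm b}$ with $\mathbb E_s^{\pi^{\rm b}}\tau\le T$ for every $s$;
- **(A2)** an assisted policy $\sigma$, possibly history-dependent, with $\mathbb E^\sigma e^{\tau/T}\le e$.

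Condition (A2) holds if $\tau\le T$ surely, and it implies $\mathbb E^\sigma\tau\le T$. Throughout,

$$h=\frac1{1-\gamma},\qquad m=\min\{T,h\},\qquad \kappa=(1-\gamma)T^2,\qquad \ell=\log\frac1\gamma.$$

Since $|J(\sigma)|\le m$, losses of return are measured in units of $m$.

### 2.3 The Price of Transfer

**Definition 2.** The *price of transfer* is

$$\mathcal H(T,\gamma,\delta)=\sup_{\text{instances of size }T}\ \inf\{\mathbb E^\pi\tau:\ \pi\text{ stationary},\ J(\pi)\ge J(\sigma)-\delta m\}.$$

## 3. Approach

### 3.1 Arbitration Module

The rule of [1] is used with frozen weights. It keeps a record $Q^\dagger$, initially $-\infty$. If the critic value of the proposed learning action is at least $Q^\dagger+\nu$, where $\nu>0$, that action is executed and its value becomes the record. Otherwise it is executed with probability $p^{\rm rel}\lambda^t$, where $\lambda<1$. In all other cases the baseline acts.

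**Remark 1.** Definition 1 covers this rule if the critic takes values in an interval of length $D$ and the baseline has expected reaching time at most an integer $T^{\rm b}$ from every state. The number $N$ of learning actions is then at most $1+D/\nu+N'$, where $\mathbb Ee^{N'}\le\exp(2p^{\rm rel}/(1-\lambda))$. Each block of $2T^{\rm b}$ steps contains a learning action or a visit to the goal with conditional probability at least $1/2$. Hence

$$\mathbb P(\tau>2kT^{\rm b})\le e^{-k/8}+\mathbb P(N\ge k/4),$$

and (A2) holds with $T=O\big(T^{\rm b}(1+D/\nu+p^{\rm rel}/(1-\lambda))\big)$.

### 3.2 The Corridor

Fix $L\ge3$ and $\eta\in(0,1)$. The states are $0,\dots,L+1$, the goal is $0$, and the initial state is $1$. The two actions move one step left or right, except that both move left at $L+1$. For $1\le i\le L$ put

$$\theta_i=(L-i+\tfrac12)\ell,\qquad c_i=\cosh\theta_i,\qquad Z=\sum_i c_i,\qquad R=\sum_i\sinh2\theta_i.$$

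The reward at a state $j\ge1$ is

$$r(j)=\frac1Z\sum_{i<j}c_i-\frac{1-\eta}{1+\gamma}.$$

The baseline always moves left, and the learning policy always moves right.

### 3.3 Corridors in Series

Let $\gamma\ge1/2$ and $T\ge6h$. Put $L=\lceil h\rceil$ and $n=\lfloor T/(4L)\rfloor\ge1$. There are $n$ corridors, with states $(k,1),\dots,(k,L)$ and left and right moves. A *forced path* is a sequence of states traversed regardless of the actions.

- Moving right from any $(k,L)$ enters a common forced path $z_1,\dots,z_L$, which leads to $(n,L)$.
- Moving left from $(k,1)$ with $k>1$ enters a forced path of $3L$ states, which leads to $(k-1,L)$.
- Moving left from $(1,1)$ reaches the goal.

The reward is $1$ at the states $z_i$ and $0$ elsewhere. The initial state is $(k,1)$ with $k$ uniform. Again the baseline moves left and the learning policy moves right.

## 4. Theoretical Analysis

### 4.1 The Price of Transfer

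**Scope of the result.** The statements concern which standalone policies exist in the worst case. The lower bounds thus apply to every training procedure, but make no claim about the benchmarks of [1]. The upper bounds use knowledge of the model.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all integers $T\ge2$, all $\gamma\in[1/2,1)$, and all $\delta\in(0,1/200]$,*

$$c\big(\log T+\min\{T,\kappa\}\big)\ \le\ \log\mathcal H(T,\gamma,\delta)\ \le\ \frac C\delta\big(\log T+\min\{T,\kappa\}\big).$$

The dependence on $\delta$ is not claimed to be optimal.

*Proof.* Appendix A.5 derives this from Theorems 2–4. ∎

### 4.2 Lower Bounds for Standalone Policies

Write $\Gamma(\pi)=J(\pi)-J(\pi^{\rm b})$ for the improvement over the baseline.

**Theorem 2.** *Consider the corridor with any $\gamma\in(0,1)$, and put $B=L^2\ell-2\eta R$.*

**(C1)** *The learning policy is optimal. With its exact critic, $\nu\le1/(2Z)$, and $p^{\rm rel}=0$, the arbitrated policy $\sigma$ satisfies*

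$$\tau=2L+1,\qquad \Gamma(\sigma)=\eta\sum_{k=0}^{L-1}\gamma^{2k+1}.$$

**(C2)** *Every stationary $\pi$ with $\Gamma(\pi)>0$ satisfies, for every integer $H\ge1$,*

$$\mathbb E^\pi\tau\ge\Gamma(\pi)e^B,\qquad \mathbb P^\pi(\tau>H)\ge(1-\gamma)\Big(\frac{\Gamma(\pi)}2-LHe^{-B}\Big).$$

**Interpretation.** Suppose $2L\ell\le1$ and $\eta=1/5$. Since $\sinh x\le1.2x$ on $[0,1]$ and $\sum_i2\theta_i=L^2\ell$,

$$\Gamma(\sigma)\ge\frac L{5e},\qquad B\ge\frac{L^2\ell}2.\tag{1}$$

Take $h=4L$. The assisted policy always arrives in $2L+1$ steps. Any standalone policy that keeps half of its improvement misses the deadline $H$ with probability at least $1/220-He^{-L/8}/4$. Thus a return-preserving version of [1, Theorem 3] cannot dispense with a hypothesis such as its trajectory-distance bound, even if the deadline is extended polynomially.

**Proof idea.** Discounted flows on a line obey a quadratic conservation law. Combined with a tangent inequality, it shows that any improvement over the baseline requires a barrier of logarithmic height $B$ on the way back.

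*Proof.* See Appendix A.1. ∎

**Remark 2 (Positive relaxation).** If $p^{\rm rel}>0$, let $N$ count the random acceptances after time $L$. Then $\mathbb EN\le\lambda^{L+1}/(1-\lambda)$ and $\tau\le2L+1+2N$. The first $2L+1$ rewards can only increase, so $\Gamma(\sigma)$ falls by at most $2\gamma^{2L+1}\mathbb EN$. For fixed $\lambda<1$, the separation therefore persists as $L$ grows.

The corridor also gives the exact leading constant for deterministic systems.

**Corollary 1.** *Let $\gamma\in(0,1)$. Suppose that the dynamics are deterministic, the initial state is fixed, and $\tau\le T$ surely under $\sigma$. Then some stationary $\pi$ satisfies*

$$J(\pi)\ge J(\sigma),\qquad \mathbb E^\pi\tau\le T\gamma^{-T^2/4}.$$

*For every odd $T\ge7$ there is such an instance in which every stationary $\pi$ with $J(\pi)\ge J(\sigma)$ has*

$$\mathbb E^\pi\tau\ge\frac{\gamma^{-T^2/4+3T/2}}{2T}.$$

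*Proof.* See Appendix A.2. ∎

When $T$ exceeds the effective horizon, a random initial state forces many barriers at once.

**Theorem 3.** *Consider the corridors in series, with $\gamma\in[1/2,1)$ and $T\ge6h$.*

**(C1)** *The learning policy is optimal. With its exact critic, $\nu\le1/10$, and $p^{\rm rel}=0$, the arbitrated policy $\sigma$ arrives within $T$ steps. So does the baseline, from every state.*

**(C2)** *Every stationary $\pi$ with $J(\pi)\ge J(\sigma)-h/200$ satisfies, for every integer $H\ge0$,*

$$\mathbb P^\pi(\tau>H)\ge\tfrac1{20}\big(1-e^{-T/12800}\big)^H,\qquad \mathbb E^\pi\tau\ge\tfrac1{20}e^{T/12800}.$$

**Proof idea.** Keeping the return requires outward drift in many corridors. After the reward is collected, all corridors must be crossed inward in a single attempt.

*Proof.* See Appendix A.3. ∎

**Remark 3 (Rewards maximized at the goal).** Insert a forced path of $10L$ zero-reward states before the goal, and replace $r$ by $r/2-1$ off the goal. The size is at most $4T$, and the goal now strictly maximizes the reward. Each return becomes $J/2-h$ plus a term in $[0,e^{-10}h]$. Hence (C2) still holds with the tolerance $h/500$.

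### 4.3 Matching Upper Bounds

**Theorem 4.** *Assume (A1) and (A2), and let $\gamma\in(0,1)$ and $\delta\in(0,1]$. In each of the following cases, some stationary $\pi$ satisfies $J(\pi)\ge J(\sigma)-\delta m$ and the stated bound.*

**(C1)** *If $\kappa\le\delta/10$, then $\mathbb E^\pi\tau\le T$.*

**(C2)** *If $h\ge4T$, then $\sup_s\mathbb E_s^\pi\tau\le9Th\exp\big(4(1+24\kappa)/\delta\big)$.*

**(C3)** *If $h<4T$, then $\sup_s\mathbb E_s^\pi\tau\le9T(1+24/\delta)^{3T}$.*

**Proof idea.** The main case is (C2). The construction starts from the stationary policy that matches the occupancy of $\sigma$. An optimal stopping problem identifies the states from which waiting for the goal is not worth a tiny fee per step. The baseline is used on those states, and the stopping value certifies the reaching time. A logarithmic energy estimate, modeled on Moser's argument for the Harnack inequality [9], shows that little return is lost.

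*Proof.* See Appendix A.4. ∎

**Remark 4 (One bit of memory).** Run the occupancy-matching policy, and switch permanently to the baseline with probability $\alpha=\delta/(2h^2)$ per step. A random switch of this kind is used in [10]. The loss is at most $2\alpha h^2=\delta$, and the expected time is at most $1/\alpha+T$. Together with (C1), this gives time $O(T^4/\delta^3)$ for every $\gamma$. The superpolynomial price therefore disappears if the deployed policy may store one bit.

## Appendix A. Proofs

Two published results are used.

**Occupancy matching [3].** Let $\gamma\in(0,1]$, and suppose that $\mu=\mathbb E^\sigma\sum_{t<\tau}\gamma^t\delta_{(S_t,A_t)}$ is a finite measure. Write $\mu(ds,da)=\mu(ds)\bar\pi(da\mid s)$. Then the stationary policy $\bar\pi$ has the same occupancy measure $\mu$.

**Markov chain tree theorem [11].** In a finite irreducible chain, the stationary probability of $v$ is proportional to the total weight of the spanning trees directed toward $v$. The weight of a tree is the product of its transition probabilities.

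### A.1 Proof of Theorem 2

*Step 1 (flow identities).* Fix any policy. Let $x_i$ and $y_i$ be the expected discounted numbers of moves $i\to i+1$ and $i+1\to i$, with $x_{L+1}=y_{L+1}=0$. The discounted occupancy of $j\ge1$ is $\mu_j=x_j+y_{j-1}$, and

$$\mu_1=1+\gamma y_1,\qquad \mu_j=\gamma(x_{j-1}+y_j)\quad(2\le j\le L+1).$$

Put $M_i=\sum_{j>i}\mu_j$. Summing these equations gives

$$x_i-y_i=\frac{1-\gamma}\gamma M_i\quad(1\le i\le L),\qquad 1-y_0=\frac{1-\gamma}\gamma(M_0-1).\tag{2}$$

Let $e_i=x_{i+1}-\gamma y_{i+1}$. Then $e_L=0$, and the flow equations give $e_0=1-y_0$ and $e_i=\gamma x_i-y_i$ for $i\ge1$. Consequently $e_{i-1}^2-e_i^2=(1-\gamma^2)(x_i^2-y_i^2)$, and

$$(1-\gamma^2)\sum_{i=1}^L(x_i^2-y_i^2)=(1-y_0)^2.\tag{3}$$

Geometric summation gives

$$Z=\frac{\sinh L\ell}{2\sinh(\ell/2)},\qquad R=\frac{\sinh^2L\ell}{\sinh\ell}=\frac{2(1-\gamma)Z^2}{1+\gamma}.$$

If $M_0=1$, the policy exits at once and $\Gamma=0$. Otherwise define

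$$\omega=\frac{2(1-\gamma)Z}{1-y_0},\qquad A_k=\frac{1+\gamma}{Z(M_0-1)}\sum_{i=1}^kc_iM_i.$$

By (2) and (3),

$$\frac{\omega^2}2\sum_{i=1}^L(x_i^2-y_i^2)=R,\qquad \omega\sum_{i=1}^kc_i(x_i-y_i)=RA_k.\tag{4}$$

Since $J(\pi^{\rm b})=r(1)$, the definition of the reward gives

$$\Gamma=\frac{M_0-1}{1+\gamma}(A_L-1+\eta).\tag{5}$$

*Step 2 (the assisted policy).* Let $\sigma$ follow the path $1,2,\dots,L+1,L,\dots,0$. Then $x_i=\gamma^{i-1}$, $y_i=\gamma^{2L-i}$, and $\omega=\gamma^{1/2-L}$. Thus $\omega x_i=e^{\theta_i}$ and $\omega y_i=e^{-\theta_i}$, so (4) gives $A_L=1$. Formula (5) yields the stated value of $\Gamma(\sigma)$.

Let $V$ be the value of always moving right. Then

$$V(L+1)-V(L)=\frac{c_L}{Z(1+\gamma)},\qquad V(j+1)-V(j)=\frac{c_j}Z+\gamma\big(V(j+2)-V(j+1)\big)$$

for $1\le j<L$. All these increments are at least $1/(2Z)$. Moreover $r(L)\ge0$, because

$$\frac{c_L}Z=\frac{\sinh\ell}{\sinh L\ell}\le\frac1{\gamma^{-2}+1+\gamma^2}\le\frac\gamma{1+\gamma}.$$

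Always moving right therefore earns at least as much as $\sigma$ at every time. Hence $V(1)\ge J(\sigma)>r(1)$, so $V(2)>0=V(0)$. Moving right is thus greedy for $V$ at every state, and is optimal.

The exact critic evaluates the learning action at $j$ as $V(j)$. It sets a record at times $0,\dots,L$, reaches its maximum, and never sets another. The arbitrated policy is therefore $\sigma$, which proves (C1).

*Step 3 (tangent inequality).* For $x\ge y>0$ and $\theta\ge0$,

$$\log\frac xy+\frac{x^2-y^2}2\ \ge\ 2\theta-\sinh2\theta+2(x-y)\cosh\theta.\tag{6}$$

To see this, put $v=(x-y)/(x+y)\in[0,1)$. Convexity of $\operatorname{artanh}$ at $\tanh\theta$ gives

$$\log(x/y)=2\operatorname{artanh}v\ge2\theta-\sinh2\theta+2v\cosh^2\theta.$$

Completing the square in $x+y$ gives $(x^2-y^2)/2-2(x-y)\cosh\theta\ge-2v\cosh^2\theta$. Adding the two bounds proves (6).

*Step 4 (the barrier).* Let $\pi$ be stationary with $\Gamma(\pi)>0$, and suppose first that $\mathbb E^\pi\tau<\infty$. If $n$ is its largest reachable state, then $x_i\ge y_i>0$ for $1\le i<n$, and $M_i=0$ for $i\ge n$. By (5), there is a least $k$ with $A_k>1-\eta$, and $1\le k<n$. Minimality gives

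$$\Gamma(\pi)\le\frac1Z\sum_{i\ge k}c_iM_i\le M_k.\tag{7}$$

Apply (6) to $(\omega x_i,\omega y_i,\theta_i)$ for $i\le k$, and use $0\ge2\theta_i-\sinh2\theta_i$ for $i>k$. Summing and applying (4) yields

$$\sum_{i=1}^k\log\frac{x_i}{y_i}\ge L^2\ell-2R(1-A_k)\ge B.\tag{8}$$

*Step 5 (reaching time).* Let $N_j$ be the expected undiscounted number of visits to $j\le n$, and put $g_j=N_j/\mu_j$. By stationarity, the expected undiscounted numbers of moves $i\to i+1$ and $i+1\to i$ are $g_ix_i$ and $g_{i+1}y_i$. They are equal, because the walk ends at $0$. Since $g_1\ge1$, inequality (8) gives $N_j\ge e^B\mu_j$ for all $j>k$. With (7), this proves $\mathbb E^\pi\tau\ge e^B\Gamma(\pi)$.

Now take the least $j>k$ with $\mu_j\ge M_k/(2L)$. The states from $j$ onward have occupancy at least $M_k/2$, so $j$ is hit with probability at least $(1-\gamma)M_k/2$. Given a hit, the number of visits to $j$ is geometric with mean at least $e^BM_k/(2L)$. Therefore

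$$\mathbb P^\pi(\tau>H)\ge\frac{(1-\gamma)M_k}2\Big(1-\frac{2LHe^{-B}}{M_k}\Big),$$

and (7) gives the second bound.

If $\mathbb E^\pi\tau=\infty$, the first bound is trivial. The second follows by approximation with strictly positive action probabilities, since both of its sides are continuous in those probabilities. ∎

### A.2 Proof of Corollary 1

For the lower bound take $T=2L+1$ and $\eta=\gamma^{2L}/L$. Then $2\eta R\le1$ and $\Gamma(\sigma)\ge\eta\gamma$. Theorem 2 gives $\mathbb E^\pi\tau\ge\gamma^{-L^2+2L+1}/(eL)$, which implies the claim.

For the upper bound, choose a trajectory $s_0,\dots,s_n$ of $\sigma$ with return at least $J(\sigma)$, where $n\le T$ is its hitting time. The case $n=0$ is trivial. Regard step $t$ as a labeled edge of weight $\gamma^t$. Let $\pi$ choose an outgoing edge, with its action, with probability proportional to its weight. By occupancy matching, $\pi$ has the return of this trajectory.

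Add an edge $s_n\to s_0$, which makes the chain irreducible. The tree theorem is now used as in entrywise perturbation bounds for Markov chains (cf. [12]). A *configuration* selects one outgoing edge at each vertex, and its weight is the product of the selected weights. Let $U_v$ be the set of configurations that have exactly one cycle, with $v$ on that cycle. Each consists of a tree directed toward $v$ and an edge out of $v$. Hence the expected number of visits to $v$ before the goal is

$$\operatorname{weight}(U_v)/\operatorname{weight}(U_{s_n}).$$

With unit weights the graph is Eulerian, so its stationary law is proportional to the out-degrees $k_v$. It follows that $|U_v|/|U_{s_n}|=k_v$.

The weights of two configurations differ by a factor at most $\gamma^{-D}$, where $D$ sums, over all vertices, the last visit time minus the first. If $j$ vertices are repeated, their first and last visit times are $2j$ distinct elements of $\{0,\dots,n-1\}$. Thus $D\le j(n-j)\le T^2/4$. Summing $k_v\gamma^{-D}$ over the non-goal vertices proves the bound. ∎

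### A.3 Proof of Theorem 3

**Lemma 1.** *Consider a walk on $1,\dots,L$, with $L\ge h$, that moves right from $i$ with probability $p_i$ and left with probability $q_i=1-p_i$. It is stopped at its exit time $\zeta$. Put*

$$u=\mathbb E_1[\gamma^\zeta;\ \text{exit on the right}],\qquad d=\mathbb P_L(\text{exit on the left}).$$

*Then $d\le\exp(-u^2L/4)$.*

*Proof.* Assume $u,d>0$, so that all $p_i$ and $q_i$ are positive. Define $x_i,y_i$ as in Appendix A.1, for the walk started at $1$. Pairing each leftward crossing with the preceding rightward crossing gives $x_i-y_i\ge x_L\ge u$ for $1\le i<L$. Also $y_0\le1$ and $\sum_ix_i\le h\le L$. Therefore

$$\prod_{i=1}^L\frac{p_i}{q_i}=\frac{x_L}{y_0}\prod_{i=1}^{L-1}\frac{x_i}{y_i}\ge u\exp\Big(\sum_{i=1}^{L-1}\frac u{x_i}\Big)\ge ue^z,\qquad z=\frac{u(L-1)^2}L.$$

With $\rho_j=\prod_{i\le j}q_i/p_i$, the gambler's ruin formula gives $1/d=\sum_{j=0}^L\rho_j/\rho_L\ge1+ue^z$. By convexity in $z$,

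$$\log\frac1d\ge\log(1+u)+\frac{uz}{1+u}\ge\frac{u^2}2\Big(1+\frac{(L-1)^2}L\Big)\ge\frac{u^2L}4.\qquad∎$$

*Proof of (C1).* Since $h\ge2$, one has $1/8\le\gamma^L\le1/e$. Off the rewarded path, moving right follows a shortest route to $z_1$, so it is optimal. The optimal value at distance $j$ from $z_1$ is then $\gamma^jV(z_1)$. Along the rewarded path the value is nonincreasing, since $V\le h$. Thus $V$ is maximal at $z_1$.

During the initial climb, each increment of $V$ is at least $\gamma^L(1-\gamma^L)\ge7/64>\nu$. The arbitrated policy therefore climbs to $z_1$ and afterwards follows the baseline. It takes $(4n-1)L\le T$ steps, a number that also bounds every baseline trajectory. Its return is $\gamma^L(1-\gamma^L)h\ge7h/64$.

*Proof of (C2).* Let $u_k,d_k$ be the quantities of Lemma 1 for corridor $k$ under $\pi$, and let $\bar u$ be the mean of the $u_k$. Reward can be collected only after a right exit from the initial corridor or after a delay of $3L$ steps. Hence $J(\pi)\le h(\bar u+e^{-3})$, and

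$$\bar u\ge\frac7{64}-\frac1{200}-e^{-3}\ge\frac1{20}.$$

In particular, $z_1$ is hit with probability at least $1/20$. From there, the probability of reaching the goal before returning to $z_1$ is

$$\prod_kd_k\le\exp(-nL\bar u^2/4)\le e^{-T/12800},$$

because $nL\ge T/8$. Every attempt takes at least one step, which gives the tail bound. Summing over $H$ gives the bound on the expectation. ∎

### A.4 Proof of Theorem 4

Let $\mu$ and $\bar\pi$ be given by occupancy matching, and let $P$ be the transition kernel of $\bar\pi$. For bounded measurable $F$,

$$\mathbb E^\sigma\sum_{t<\tau}\gamma^tF(S_t,S_{t+1})=\iint F(s,s')\,P(s,ds')\,\mu(ds).\tag{9}$$

For bounded measurable $\varphi\ge0$ vanishing on $\mathbb G$, put $\Delta_t=\varphi(S_t)-\varphi(S_{t+1})$ and $I=\int\varphi\,d\mu$. Since $\sum_{t<\tau}\varphi(S_t)\le\sum_{t<\tau}(t+1)\Delta_t^+$, the Cauchy–Schwarz inequality gives

$$I^2\le\mathbb E^\sigma[\tau^3\gamma^{-\tau}]\cdot\mathbb E^\sigma\sum_{t<\tau}\gamma^t(\Delta_t^+)^2.\tag{10}$$

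Both formulas also hold when the matching uses discount factor $1$.

**Proof of (C1).** Use discount factor $1$ in the matching, and take $\pi=\bar\pi$. Then $\mathbb E^\pi\tau=\mathbb E^\sigma\tau\le T$, and the undiscounted returns agree.

Let $\varphi(s)=\mathbb E_s^\pi\min\{\tau,n\}$, so that $\varphi-P\varphi\le1$ off the goal. The identity $2\varphi(S_t)\Delta_t=\varphi(S_t)^2-\varphi(S_{t+1})^2+\Delta_t^2$ and (9) give $\mathbb E^\sigma\sum_{t<\tau}\Delta_t^2\le2I$. By (A2) and $z^3\le1.35e^z$, one has $\mathbb E^\sigma\tau^3\le4T^3$. Thus (10) gives $I\le8T^3$. Letting $n\to\infty$ yields

$$\mathbb E^\pi[\tau(\tau+1)/2]\le8T^3.$$

Discounting changes the return of a trajectory by at most $(1-\gamma)\tau^2/2$. Consequently

$$|J(\pi)-J(\sigma)|\le8\kappa T+2\kappa T\le\delta T=\delta m.$$

**Proof of (C2).** Use discount factor $\gamma$ in the matching, and put $\vartheta=(1-\gamma)/\gamma$. Here $m=T$, $\gamma\ge7/8$, and $\vartheta T\le2/7$.

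**Lemma 2.** *Let $f\le1$ be measurable with $\inf f>0$. Suppose that $f=1$ on $\mathbb G$ and $Pf\le(1+\vartheta)f$. Then*

$$\int\log(1/f)\,d\mu\le T(1+24\kappa).$$

*Proof.* Take $\varphi=\log(1/f)$. By (9) and $e^x-1\ge x+(x^+)^2/2$,

$$\mathbb E^\sigma\sum_{t<\tau}\gamma^t\Big(\Delta_t+\tfrac12(\Delta_t^+)^2\Big)\le\vartheta T.$$

Summation by parts gives $\mathbb E^\sigma\sum_{t<\tau}\gamma^t\Delta_t\ge-\vartheta I$. The last factor in (10) is therefore at most $2\vartheta(T+I)$.

Since $\gamma^{-1}\le e^\vartheta$ and $z^3e^{2z/7}\le3.7e^z$, condition (A2) bounds the first factor by $10.1T^3$. Hence $I^2\le24\kappa T(T+I)$, which implies $I\le T+24\kappa T$. ∎

*Step 1 (construction).* Put $u=4(1+24\kappa)/\delta$ and $c=\vartheta e^{-u}/3$. Starting from $w_0=\mathbb I_{\mathbb G}$, define $w_{n+1}=1$ on $\mathbb G$ and $w_{n+1}=(Pw_n-c)^+$ elsewhere. These functions increase to a measurable $w$ with values in $[0,1]$, and

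$$w=(Pw-c)^+\quad\text{off }\mathbb G.$$

Let $D=\{w=0\}$, and let $K$ be the complement of $D\cup\mathbb G$. Define $\pi=\pi^{\rm b}$ on $D$ and $\pi=\bar\pi$ elsewhere.

*Step 2 (reaching time).* Under $\pi$, the conditional drift of $w(S_t)$ equals $c$ on $K$ and is nonnegative elsewhere. From any state, the expected total time in $K$ is therefore at most $1/c$.

Each maximal run of steps in $D$ begins at time $0$ or directly after a step in $K$. By (A1), its conditional expected length is at most $T$. Thus

$$\mathbb E_s^\pi\tau\le\frac1c+T\Big(1+\frac1c\Big)\le\frac{3T}c\le9The^u.$$

*Step 3 (return).* Let $\rho$ be the hitting time of $D$, with $\gamma^\infty=0$. The policies $\pi$ and $\bar\pi$ agree before $\rho$, so

$$|J(\pi)-J(\sigma)|\le2h\,\mathbb E^{\bar\pi}\gamma^\rho.\tag{11}$$

Let $W=\{w\le2c/\vartheta\}$, a set disjoint from $\mathbb G$. Since $Pw\le w+c$, every $s\in D$ satisfies $\mathbb E_s^{\bar\pi}w(S_t)\le ct$. By Markov's inequality,

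$$\sum_{t\ge0}\gamma^t\,\mathbb P_s^{\bar\pi}(S_t\notin W)\le\frac\vartheta2\sum_{t\ge0}t\gamma^t=\frac h2.$$

The strong Markov property now gives $\mu(W)\ge(h/2)\,\mathbb E^{\bar\pi}\gamma^\rho$. By (11), the loss is at most $4\mu(W)$.

Finally, $f=(w+c/\vartheta)/(1+c/\vartheta)$ satisfies the hypotheses of Lemma 2, and $f\le3c/\vartheta=e^{-u}$ on $W$. Hence $\mu(W)\le T(1+24\kappa)/u=\delta T/4$, as required.

**Proof of (C3).** Keep the discounted matching policy $\bar\pi$, and let $\mathcal T_\pi$ denote the Bellman operator of a stationary policy $\pi$. By contraction, the equation

$$V=\max\{\mathcal T_{\bar\pi}V,\ \mathcal T_{\pi^{\rm b}}V\}$$

has a bounded measurable solution. It vanishes on $\mathbb G$, satisfies $|V|\le h$, and dominates the value of $\bar\pi$.

Put $g=V-\mathcal T_{\pi^{\rm b}}V\ge0$ and $\alpha=\delta/4$. Let $\pi$ use the baseline with probability $q=\alpha/(\alpha+g)$, and otherwise use the maximizing one of the two policies. Then $\mathcal T_\pi V=V-qg\ge V-\alpha$. The loss is therefore at most $\alpha h\le\delta m$.

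Telescoping along a baseline trajectory gives

$$\mathbb E_s^{\pi^{\rm b}}\sum_{t<\tau}g(S_t)=V(s)+\mathbb E_s^{\pi^{\rm b}}\sum_{t<\tau}\big((1-\gamma)V(S_{t+1})-r(S_t,A_t)\big)\le h+2T\le6T.$$

With baseline probability at least $1/3$, both $\tau\le3T$ and $\sum_{t<\tau}g(S_t)\le18T$ hold. On this event, concavity of the logarithm gives $\prod_{t<\tau}q(S_t)\ge(1+6/\alpha)^{-3T}$. Hence, for every $s$,

$$\mathbb P_s^\pi(\tau\le3T)\ge\tfrac13(1+24/\delta)^{-3T}.$$

Applying this to successive blocks of $3T$ steps proves the claim. ∎

### A.5 Proof of Theorem 1

*Upper bound.* If $\kappa\le\delta/10$, apply (C1) of Theorem 4. Otherwise $h\le10T^2/\delta$. If $h\ge4T$, apply (C2), noting that $\min\{T,\kappa\}=\kappa$. If $h<4T$, apply (C3), noting that $\min\{T,\kappa\}\ge T/4$.

*Lower bound.* A forced path gives $\mathcal H\ge T\ge2$. It therefore suffices to prove $\log\mathcal H\ge c'\min\{T,\kappa\}-C'$ with absolute constants $c',C'>0$.

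If $T\ge6h$, this follows from Theorem 3. If $T<6h$ and $m<12$, then $T<72$ and the bound is trivial.

In the remaining case, use the corridor with $L=\lfloor m/4\rfloor\ge m/6$ and $\eta=1/5$. Its size is at most $T$. Since $1/h\le\ell\le2/h$, inequality (1) applies and gives $\Gamma(\sigma)\ge m/82$ and $B\ge m^2/(72h)$. Any stationary policy with loss at most $m/200$ has $\Gamma(\pi)\ge1/20$. By Theorem 2,

$$\mathcal H\ge\tfrac1{20}\exp\big(m^2/(72h)\big).$$

Finally, $T\le6m$ gives $\min\{T,\kappa\}=Tm/h\le6m^2/h$. ∎

## References

1. A. Bolychev, G. Malaniya, S. Ibrahim, P. Osinenko. An agency-transferring model-free policy enhancement technique. arXiv:2606.09825, 2026.
2. G. Malaniya, A. Bolychev, P. Osinenko. A universal policy wrapper with guarantees. arXiv:2611.02888, 2026.
3. R. Laroche, R. Tachet des Combes, J. Buckman. Non-Markovian policies occupancy measures. arXiv:2205.13950, 2022.
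4. F. V. Georgiev, K. G. Timperi, B. Sakçak, S. M. LaValle. Relating reinforcement learning to dynamic programming-based planning. arXiv:2603.07844, 2026.
5. Y. Savas, C. K. Verginis, M. Hibbard, U. Topcu. On minimizing total discounted cost in MDPs subject to reachability constraints. arXiv:2103.09295, 2021.
6. E. A. Feinberg, A. Shwartz. Constrained Markov decision models with weighted discounted rewards. *Mathematics of Operations Research* 20, 1995.
7. Y. Li, R. Wang, L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. arXiv:2111.00633, 2021.
8. Z. Zhang, X. Ji, S. S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. arXiv:2203.12922, 2022.
9. J. Moser. On Harnack's theorem for elliptic differential equations. *Communications on Pure and Applied Mathematics* 14, 1961.
10. L. Chen, H. Luo, A. Rosenberg. Policy optimization for stochastic shortest path. arXiv:2202.03334, 2022.
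11. V. Anantharam, P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters* 8, 1989.
12. C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65, 1993.
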